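\documentclass[12pt,a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}

\def\Y{\mathcal{Y}}
\def\RR{\mathbf{R}}
\def\PP{\mathbf{P}}
\def\EE{\mathbf{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\osc}{osc}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{\bf An Elementary Convergence Proof for Adaptive Component-wise Multiple-Try Metropolis Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adaptive component-wise multiple-try Metropolis (ACMTM) sampler of Yang, Levi, Craiu and Rosenthal tunes its proposal scales while it runs inside a compact set $K$. Its convergence was originally derived from the Containment condition, by way of Harris ergodicity, continuity of the kernels and Dini's theorem. We give a short, self-contained proof that uses none of these. It rests on one observation: with probability bounded away from zero, all the auxiliary points overshoot $K$, and the multiple-try update is then a plain Metropolis update. The proof also yields the rate $O(n^{-1/2})$. The original statement omits a condition on the shape of $K$ and is false without one. The condition we supply is necessary and sufficient for convergence uniformly in the starting point, and it holds in every case where the original argument is valid.
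\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive Markov chain Monte Carlo (MCMC) samplers use their own output to revise their transition kernels. This spares the user much tuning, but the resulting process is not a Markov chain and its convergence needs a separate proof. One such sampler is the adaptive component-wise multiple-try Metropolis (ACMTM) algorithm of \cite{yang}, which builds on the multiple-try method of \cite{liu} and \cite{casarin}. It updates one coordinate at a time, choosing among $m$ candidates of different scales, and it revises those scales at random times. The main theorem of \cite{yang}, their Theorem~1, states that the sampler converges to its target $\pi$ in total variation when the state is kept in a compact set $K$ and the scales are kept in an interval $[\epsilon,L]$.

Their proof has several layers. The theorem of \cite{rr07} reduces the problem to the Diminishing Adaptation and Containment conditions. Containment is then checked along the lines of \cite{craiu} and \cite{ry}. The Harris ergodicity of each non-adaptive kernel is quoted from the literature, the distance to $\pi$ is argued to be jointly continuous in the starting point and the scales, and Dini's theorem makes the convergence uniform. We know of no simpler proof in the literature. \cite{lau} appeal to the same argument for a different family of proposals, and \cite{fontaine} validate another adaptive multiple-try sampler using the general theory of adaptive MCMC.

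The idea behind our proof can be described without any notation. A multiple-try update is awkward to analyze because it involves $2m-2$ auxiliary points besides the proposed move. However, these points are Gaussian and $K$ is bounded, so with probability bounded away from zero they all land outside $K$, where they carry no weight. What remains is an ordinary Metropolis update. This gives one lower bound for all the kernels at once, and no continuity in the scales is needed. As for the adaptation, the process has been an ordinary Markov chain since the last time it adapted, and that time is probably long past.

The other ingredients are known, although we prove all that we use. The detailed balance calculation is that of \cite{liu} and \cite{casarin}, and the contraction argument is the classical one of Doeblin and \cite{dobrushin}. Bounding a whole family of kernels below by a single kernel is a device used for adaptive Gibbs samplers by \citet[Lemma~4.4]{lrr}. Freezing the adaptation underlies the coupling proofs of \cite{rr07}, and the Markov property between rare adaptations is exploited by \cite{air}; see also \cite{laitinen}. Other comparisons for multiple-try kernels, based on controlling the weights, are given by \cite{caprio}. We have not seen the overshoot argument elsewhere.

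Two requirements are left tacit in \cite{yang}, and their theorem is false if either is simply ignored. First, a process confined to $K$ can converge to $\pi$ only if $\pi(K)=1$. Second, it must be possible to travel around $K$ by coordinate moves. We express this as a condition (A3) on the set $K$ alone, which is immediate when $K$ is a box. The uniform convergence asserted in the original proof implies (A3), so no case covered by that proof is lost.

The plan of the paper is as follows. Section~\ref{sec:cmtm} recalls the non-adaptive sampler and establishes the lower bound. Section~\ref{sec:acmtm} adds the adaptation and completes the proof of convergence (Theorem~\ref{thm}). Section~\ref{sec:appl}, on which that proof does not depend, verifies (A3) for further sets and examines its necessity.

\section{Component-wise multiple-try Metropolis}
\label{sec:cmtm}

\subsection{Algorithm}
\label{sec:algo}

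Let $\mathcal{X}\subset\RR^d$ be open. \cite{yang} impose the following two restrictions.

\medskip\noindent{\bf (A1)}
The process starts in a non-empty compact set $K\subset\mathcal{X}$, and any move that would leave $K$ is rejected.

\medskip\noindent{\bf (A2)}
The matrix $\gamma=(\sigma_{k,j})$ of proposal scales always lies in $\Y=[\epsilon,L]^{d\times m}$, where $0<\epsilon\le L<\infty$.

\medskip
The target $\pi$ has a Lebesgue density $f$ which is continuous and positive on $K$, and zero elsewhere. (Targets with $\pi(K)<1$ are treated in a remark after Theorem~\ref{thm}.) We write $D$ for the diameter of $K$, $e_k$ for the $k$th coordinate vector and $\vol$ for Lebesgue measure. The letter $A$ always denotes a Borel subset of $K$.

Fix $\gamma$ and $k$, and let $\phi_j$ be the $N(0,\sigma_{k,j}^2)$ density. The weights are
\[
w_j(y,x)=f(y)\,g_j(x,y),
\]
where $g_j$ is symmetric, and is positive and finite for $x\ne y$. \cite{yang} choose $g_j(x,y)=\|y-x\|^\alpha$. They write the conditional density of the $k$th coordinate in place of $f$, which multiplies all the weights by a common factor and has no effect. From $x\in K$, the component-wise multiple-try Metropolis (CMTM) sampler updates coordinate $k$ as follows.

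\begin{enumerate}
\item Generate candidates $y_j=x+\xi_je_k$, $1\le j\le m$, with independent $\xi_j\sim\phi_j$.
\item Pick an index $s$ with probability proportional to $w_s(y_s,x)$, and put $y=y_s$. If all the weights vanish, or if $y\notin K$, stay at $x$ and stop.
\item Put $x_s^*=x$, and generate reference points $x_j^*=y+\xi_j^*e_k$, $j\neq s$, with independent $\xi_j^*\sim\phi_j$.
\item With $W=\sum_j w_j(y_j,x)$ and $W^*=\sum_j w_j(x_j^*,y)$, move to $y$ with probability $\min(1,W/W^*)$. Otherwise stay at $x$.
\end{enumerate}

Denote this Markov kernel on $K$ by $P_{\gamma,k}$. One iteration of the sampler is the sweep $P_\gamma=P_{\gamma,1}\cdots P_{\gamma,d}$.

\subsection{Comparison with a Fixed Kernel}
\label{sec:compare}

We compare $P_{\gamma,k}$ with the unnormalized kernel
\[
R_k(x,A)=\mathbf{1}_A(x)+\int_{\RR}\mathbf{1}_A(x+ue_k)\,du,\qquad x\in K.
\]
This is a unit mass at $x$ plus length measure on the part of the $k$th coordinate line through $x$ that lies in $K$. It depends on nothing but the set $K$.

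\begin{lemma}
\label{lem}
Each $P_{\gamma,k}$ leaves $\pi$ invariant, and there is $c>0$ such that $P_{\gamma,k}\ge cR_k$ for all $\gamma\in\Y$ and all $k$.
\end{lemma}

\begin{proof}
Let $x$ and $y=x+ue_k$ be distinct points of $K$. Given the auxiliary increments $\xi_j,\xi_j^*$, $j\ne s$, a candidate $y_s=y$ is picked and accepted with probability
\[
\frac{w_s(y,x)}{W}\,\min\Big(1,\frac{W}{W^*}\Big)=\frac{f(y)\,g_s(x,y)}{\max(W,W^*)}.
\]
So $P_{\gamma,k}(x,\cdot)$ consists of an atom at $x$ and, along the line, the density
\begin{equation}
\label{eq:density}
p(x,y)=f(y)\sum_{s=1}^m\phi_s(u)\,\EE_s\bigg[\frac{g_s(x,y)}{\max(W,W^*)}\bigg],
\end{equation}
where $\EE_s$ averages over the auxiliary increments, with $y_s=y$ and $x_s^*=x$. Exchanging $x$ with $y$, and each $\xi_j$ with $\xi_j^*$, exchanges $W$ with $W^*$. Hence $f(x)p(x,y)=f(y)p(y,x)$. This is detailed balance, so $\pi$ is invariant.

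Let $q=\PP(\epsilon|Z|>D)>0$, where $Z$ is standard normal. Each increment exceeds $D$ in absolute value with probability at least $q$, and it then produces a point outside $K$. If this happens to all $m$ candidates the chain stays put, so the atom has mass at least $q^m$. If it happens to all $2m-2$ auxiliary points then $W=f(y)g_s(x,y)$ and $W^*=f(x)g_s(x,y)$. Keeping only this event and the term $s=1$ in \eqref{eq:density} gives
\[
p(x,y)\ \ge\ q^{2m-2}\,\phi_1(u)\,\min\Big(1,\frac{f(y)}{f(x)}\Big)\ \ge\ q^{2m-2}\,\phi_1(u)\,\frac{\min_K f}{\max_K f}.
\]
Since $|u|\le D$ and $\sigma_{k,1}\in[\epsilon,L]$, the right side is bounded below by a positive constant.
\end{proof}

\section{Adaptive Component-wise multiple-try Metropolis}
\label{sec:acmtm}

\subsection{The Adaptive Algorithm}
\label{sec:adapt}

Iteration $t$ of the adaptive sampler produces $X_t$ from $X_{t-1}$ using the kernel $P_{\Gamma_t}$. Before this iteration a coin is tossed, which shows heads with probability $p_t$. On tails, $\Gamma_t=\Gamma_{t-1}$. On heads, $\Gamma_t\in\Y$ is computed from the history of the run, by a rule whose details play no role here. The coins are independent of each other and of all other sources of randomness. We count the initial choice of $\Gamma_1$ as heads, so that $p_1=1$.

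The ACMTM algorithm of \cite{yang} is of this form. It attempts an adaptation every $100$ iterations, with success probabilities $\max(0.99^{a-1},a^{-1/2})$, $a=1,2,\ldots$, so that $p_t=O(t^{-1/2})$.

It remains to state the condition on the shape of $K$. Put $R=R_1\cdots R_d$. Then $R^N(x,A)$ measures the set of ways to get from $x$ into $A$ by $N$ sweeps of coordinate moves that land in $K$. We ask that these measures overlap for any two starting points.

\medskip\noindent{\bf (A3)}
There are $N\ge1$ and $\eta>0$ such that $R^N(x',A)+R^N(x,K\setminus A)\ge\eta$ for all $x,x'\in K$ and all $A$.

\medskip
By a {\it box} we mean a product of $d$ bounded intervals of positive length. Keeping only the integral term in each $R_k$ shows that
\begin{equation}
\label{eq:box}
R(x,A)\ge\vol(A\cap B)\quad\text{whenever $x$ lies in a box $B\subset K$.}
\end{equation}
In particular, if $K$ is itself a box then (A3) holds with $N=1$ and $\eta=\vol(K)$.

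\subsection{Convergence of Adaptive CMTM}
\label{sec:conv}

\begin{theorem}
\label{thm}
Let $\pi$ be a probability distribution on $K$ with a continuous positive density. Assume (A1)--(A3), and that $p_t\to0$. Then the adaptive sampler of Section~\ref{sec:adapt} satisfies
\begin{equation}
\label{eq:conv}
\lim_{n\to\infty}\ \sup_A\,|\PP(X_n\in A)-\pi(A)|=0,
\end{equation}
uniformly in the initial state and the initial scales. For the ACMTM algorithm the supremum is $O(n^{-1/2})$.
\end{theorem}

\begin{proof}
First fix $\gamma\in\Y$. Lemma~\ref{lem} gives $P_\gamma^N\ge c^{dN}R^N$. So by (A3), with $\delta=c^{dN}\eta$,
\[
P_\gamma^N(x,A)-P_\gamma^N(x',A)=1-P_\gamma^N(x,K\setminus A)-P_\gamma^N(x',A)\le1-\delta.
\]
For a bounded measurable function $\psi$ on $K$, take $A=\{\psi>v\}$ and integrate over $v$ from $\inf\psi$ to $\sup\psi$. This gives $\osc(P_\gamma^N\psi)\le(1-\delta)\osc\psi$, where $\osc\psi=\sup\psi-\inf\psi$. Hence the function $x\mapsto P_\gamma^r(x,A)$ has oscillation at most $(1-\delta)^{\lfloor r/N\rfloor}$. Its mean under $\pi$ is $\pi(A)$, by invariance, so
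\begin{equation}
\label{eq:fixed}
|P_\gamma^r(x,A)-\pi(A)|\le(1-\delta)^{\lfloor r/N\rfloor}\quad\text{for all $x$, $\gamma$, $A$ and $r$.}
\end{equation}

Now let $\tau$ be the last iteration among $1,\ldots,n$ whose coin shows heads. Clearly $\PP(\tau=t)\le p_t$. The coins after iteration $t$ are independent of all the other randomness. Therefore, given $\tau=t$ and the values of $X_{t-1}$ and $\Gamma_t$, the law of $X_n$ is $P_{\Gamma_t}^{\,n-t+1}(X_{t-1},\cdot)$. Applying \eqref{eq:fixed}, and then splitting the sum at $t=n/2$, we get
\begin{align*}
|\PP(X_n\in A)-\pi(A)|&\le\sum_{t=1}^n\PP(\tau=t)\,(1-\delta)^{\lfloor (n-t+1)/N\rfloor}\\
&\le(1-\delta)^{\lfloor n/(2N)\rfloor}+\frac{N}{\delta}\,\sup_{t>n/2}p_t .
\end{align*}
Both claims follow.
\end{proof}

\begin{remark}
\cite{yang} also allow the number of proposals to be adapted, subject to a bound $m\le M$. The same proof covers this, with $m$ regarded as part of $\gamma$, since the lower bounds in Lemma~\ref{lem} remain true when $m$ is replaced by $M$.
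\end{remark}

\begin{remark}
If $0<\pi(K)<1$ then \eqref{eq:conv} is impossible, but Theorem~\ref{thm} holds with $\pi(\cdot\,|K)$ in place of $\pi$. Nothing needs to be changed if points outside $K$ are given weight zero. Suppose instead that they keep their weights $f(y)\|y-x\|^\alpha$, with $\alpha\ge0$. Suppose also that $f\le b<\infty$ within some distance $\rho\in(0,D]$ of $K$, as is automatic when $f$ is continuous on $\mathcal{X}$.

Then \eqref{eq:density}, detailed balance on $K$, and the bound $q^m$ for the atom are unchanged. With probability at least $\PP(L|Z|\le\rho)^{2m-2}$ all the auxiliary increments are at most $\rho$ in absolute value, and then $\max(W,W^*)\le mbD^\alpha$. So $p(x,y)\ge c'|u|^\alpha$ for a constant $c'>0$. Hence, for each $h>0$, Lemma~\ref{lem} holds with the integral in $R_k$ restricted to $|u|\ge h$. Each $R_k$ has mass at most $1+D$ and loses at most $2h$ by this restriction, so $R^N$ loses at most $2hdN(1+D)^{dN-1}$. For small $h$ the restricted kernels therefore satisfy (A3) with $\eta/2$, and the proof of Theorem~\ref{thm} applies.
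\end{remark}

\section{Applications and Counterexamples}
\label{sec:appl}

The set $K$ is chosen by the user, and for a box there is nothing left to check. In this section we consider other shapes.

\subsection{Unions of Boxes and Smooth Regions}
\label{sec:regions}

\cite{rr98} showed that the convergence of the Gibbs sampler on a bounded region depends on the boundary, and that it is uniform when the boundary is $C^2$. The next result is in the same spirit.

\begin{proposition}
\label{prop:suff}
Suppose the interior $U$ of $K$ is non-empty and connected. Then (A3) holds if (a) $K$ is a finite union of boxes, or (b) every point of $K$ lies on an axis-parallel line that meets $U$.
\end{proposition}

\begin{proof}
Fix an open box $B_0\subset K$. Call a Borel set $S\subset K$ {\it good} if there are $N\ge1$ and $a>0$ with $R^N(x,A)\ge a\vol(A\cap B_0)$ for all $x\in S$ and all $A$. If $K$ is good then (A3) holds with $\eta=a\vol(B_0)$. Since $R^{N+1}\ge R^N$, finite unions of good sets are good. Also, $S$ is good whenever $\inf_{x\in S}R(x,S')>0$ for some good $S'$.

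By \eqref{eq:box}, $B_0$ is good, and so is every box in $K$ that meets a good open box. The union of the good open boxes is thus non-empty, open and relatively closed in $U$, so it equals $U$. It follows that every box in $K$ is good, which proves (a).

In case (b), let $x\in K$. For some $k$ the line through $x$ in direction $e_k$ crosses a good open box $B$. So does the parallel line through any $x'\in K$ close enough to $x$, and then $R(x',B)\ge R_k(x',B)\ge\ell$, where $\ell$ is the $k$th side length of $B$. Hence $x$ has a good neighbourhood in $K$, and $K$ is good by compactness.
\end{proof}

Case (b) includes balls, ellipsoids, and the closure of any bounded connected open set with $C^1$ boundary, because at each boundary point some coordinate direction is transversal to the boundary.

\subsection{Can (A3) Be Dropped?}
\label{sec:drop}

Take $\mathcal{X}=\RR^2$ and let $\pi$ be uniform on $K$. If $K=[0,1]^2\cup[2,3]^2$, the sampler never leaves the square in which it starts. Convexity does not help. If $K$ is the triangle with vertices $(0,0)$, $(2,1)$ and $(1,2)$, then the coordinate axes meet $K$ only at the origin, and a sampler started there never moves. Both examples satisfy every hypothesis written in Theorem~1 of \cite{yang}, and in both \eqref{eq:conv} fails. Some condition on $K$ is therefore unavoidable, and the following converse shows that (A3) is the weakest one under which Theorem~\ref{thm} holds.

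\begin{proposition}
\label{prop:nec}
Assume (A1) and (A2). Suppose that the sampler, with or without adaptation, satisfies $|\PP(X_n\in A\mid X_0=x)-\pi(A)|\le1/4$ for some $n\ge1$, all $x\in K$ and all $A$. Then (A3) holds.
\end{proposition}

\begin{proof}
A coordinate update either stays put or moves to one of $m$ candidates, each of which has density at most $1/\epsilon$. So $P_{\gamma,k}\le CR_k$ for all $\gamma$ and $k$, where $C=\max(1,m/\epsilon)$; see \cite{pozza} for upper bounds of this kind. Conditioning on the past one iteration at a time gives $\PP(X_n\in A\mid X_0=x)\le C^{dn}R^n(x,A)$. Hence
\[
C^{dn}\big(R^n(x',A)+R^n(x,K\setminus A)\big)\ \ge\ \pi(A)-\tfrac14+\pi(K\setminus A)-\tfrac14\ =\ \tfrac12 .\qedhere
\]
\end{proof}

\cite{yang} deduce Containment from the assertion, reached through Dini's theorem, that $P_\gamma^n(x,\cdot)\to\pi$ in total variation uniformly over $x\in K$ and $\gamma\in\Y$. By Proposition~\ref{prop:nec} and \eqref{eq:fixed}, that assertion is true exactly when (A3) holds. Theorem~\ref{thm} thus covers every set $K$ and every target for which their argument is valid.

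\section{Conclusion and Discussion}

The convergence of ACMTM follows from two features of its design. All of its kernels dominate a multiple of one fixed kernel, and its adaptation times are set by independent coins whose success probabilities tend to zero. Neither the rule for revising the scales nor the form of the functions $g_j$ enters the proof of Theorem~\ref{thm}, and the continuity of $f$ is used only to bound it away from zero and infinity on $K$.

The constant $c$ is extremely small for realistic values of $D/\epsilon$, so our bound says nothing about the practical gain from using several proposals. We also make no claim about non-uniform convergence on sets that violate (A3), which lie outside the original argument as well. Example~3.1 of \cite{lrr} calls for caution there, since it shows that an adaptive component-wise sampler can be transient even when its non-adaptive versions are ergodic.

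\end{document}
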